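# Quadratic Speedup by Cooperation in Nonstochastic Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to logarithmic factors, the minimax regret of $N$ agents who cooperate on a nonstochastic linear bandit problem and face the same loss vector in each round. For an $m$-dimensional action set and $T$ rounds, the best known bound is $\tilde O(\sqrt{m(1+m/N)T})$, which is tight if the agents' losses are perturbed independently. We show that for common losses and $T\ge m^2$ the answer is $\tilde\Theta(\sqrt{m(1+m/N^2)T})$. Thus the worst-case learning time falls by a factor of $N^2$, until about $\sqrt m$ agents reach the full-information rate. The upper bound holds for every compact action set, convex or discrete, and needs no sparsity assumption. It extends to delayed feedback, where it remains tight, and to arbitrary communication graphs. The algorithm uses half of the agents to learn the current loss vector approximately, and the other half to correct the error.

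## 1 Introduction

In a nonstochastic linear bandit problem, a player repeatedly picks an action $a_t$ from a set $\mathcal A\subseteq\mathbb R^m$ and sees only its loss $\ell_t^\top a_t\in[-1,1]$. In the worst case over action sets, the optimal regret is $\tilde\Theta(m\sqrt T)$ [5; 10], whereas it is $\Theta(\sqrt{mT})$ if $\ell_t$ is revealed. A basic question about cooperation is how quickly several players can close this gap by pooling their observations.

For $K$-armed bandits, $N$ agents have regret $\tilde\Theta(\sqrt{(1+K/N)T})$ [9; 22], so the speedup is linear. Ito et al. [15] proved the analogous upper bound $\tilde O(\sqrt{m(1+m/N)T})$ for linear bandits, together with a matching lower bound. Their lower bound, however, gives each agent its own random loss vector. In the original cooperative model [3; 9], all agents face the same loss vector, and there their argument yields only $\Omega(\sqrt{mT})$. We show that the optimal rate in this model lies strictly between these two bounds.

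Table 1: Individual regret of $N$ agents on a complete graph

| | Multi-armed bandit | Linear bandit, agent-specific losses | Linear bandit, common losses |
|---|---|---|---|
| Upper bound | $\tilde O(\sqrt{(1+\frac KN)T})$ [9; 22] | $\tilde O(\sqrt{m(1+\frac mN)T})$ [15] | $\tilde O(\sqrt{m(1+\frac m{N^2})T})$ **[Theorem 3]** |
| Lower bound | $\Omega(\sqrt{(1+\frac KN)T})$ [22] | $\Omega(\sqrt{m(1+\frac mN)T})$ [15] | $\tilde\Omega(\sqrt{m(1+\frac m{N^2})T})$ **[Theorem 2]** |

### Our contribution

We first consider a team of $N$ agents whose observations are pooled after $d\ge0$ rounds. Throughout, $\tilde O$ hides powers of $\log(emT)$, and $R_T(v)$ is the regret of agent $v$.

**Theorem 1.** *For every compact $\mathcal A\subseteq\mathbb R^m$ and every loss sequence, Algorithm 1 guarantees for each agent $v$ that*
$$\mathbf E[R_T(v)]=\tilde O\left(\sqrt{m\Big(1+d+\frac m{N^2}\Big)T}+(d+1)m^{3/2}\right).$$

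The first term dominates once $T\ge(d+1)m^2$, and it cannot be improved.

**Theorem 2.** *For all $m,N\ge1$, $d\ge0$ and $T\ge(d+1)m^2$, there are a set $\mathcal A\subseteq\{-1,1\}^m$ and a distribution of loss sequences such that, under any algorithm, each agent $v$ has*
$$\mathbf E[R_T(v)]=\Omega\left(\sqrt{m\Big(1+d+\frac m{N^2\log(emT)}\Big)T}\right).$$

The gain carries over to networks, where $N(v)$ denotes the set of neighbors of $v$.

**Theorem 3.** *On every communication graph without isolated vertices, there is an algorithm under which each agent $v$ has*
$$\mathbf E[R_T(v)]=\tilde O\left(\sqrt{m\Big(1+\frac m{|N(v)|^2}\Big)T}+m^{3/2}\right).$$

Like Ito et al., we run the multiplicative weight update (MWU) over $\mathrm{conv}(\mathcal A)$. We change the exploration scheme and the loss estimator. Averaging $N$ estimates divides their variance by $N$. We gain a second factor of $N$ by estimating only the residual $\ell_t-\tilde\ell_t$, where $\tilde\ell_t$ is fitted to other observations from the same round.

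It is not evident that $N\ll m$ observations can predict an arbitrary loss vector. They can because the MWU distribution is log-concave. In coordinates where it has identity covariance, the set of all admissible loss vectors has only polylogarithmic Gaussian width. For convex $\mathcal A$, one could now take Gaussian measurements, as in compressed sensing. A discrete set offers no such measurements, and this is the main difficulty. We overcome it by letting pairs of agents play correlated actions whose difference is subgaussian, at logarithmically many scales. At scale $s$, the squared prediction error is about $s/N$ and the effective dimension is about $m/s$. Every scale therefore contributes variance about $m/N^2$.

## 2 Related Work

The closest work is that of Ito et al. [15], from which we take continuous MWU and the way of accounting for delay. Cooperation over networks was studied for multi-armed bandits in [3; 9; 25], and Theorem 3 uses the graph partition of [3]. Qiu et al. [20] treat a distributed problem in which agents have different losses.

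A team is equivalent to one player with multi-point feedback [1]. In Euclidean geometry, additional evaluations give a linear speedup [11]. Eldowa et al. [13] use multi-point feedback to exploit a given hierarchy of similar arms. Compressed sensing has been applied to bandits and online optimization under sparsity assumptions [7; 8]. We assume only bounded losses.

Several of our tools are borrowed. Subtracting a prediction inside an unbiased estimator is standard, although the prediction usually comes from earlier rounds [21]. Decomposing a measure by noisy Gaussian observations is Eldan's stochastic localization, in the form given in [12]. The width bound in Lemma 1(ii) also follows from Bizeul and Klartag [4]. Lemma 7 is a version of Pisier's $K$-convexity argument [19]. The proof of Lemma 3 adapts the volumetric proof of the dual Sudakov inequality [17] and the convexified packing argument of [2]. The lower bound uses soft covering, which goes back to Wyner [24].

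## 3 Problem Settings

### 3.1 A team with delayed bandit feedback

The compact set $\mathcal A\subseteq\mathbb R^m$ and the numbers $N,d,T$ are known. An oblivious adversary fixes $\ell_1,\dots,\ell_T$ with $|\ell_t^\top a|\le1$ for all $a\in\mathcal A$. In round $t$, the team jointly chooses actions $a_t(1),\dots,a_t(N)\in\mathcal A$. It learns their $N$ losses at the end of round $t+d$. The regret of agent $v$ is
$$R_T(v)=\sum_{t=1}^T\ell_t^\top a_t(v)-\min_{a^*\in\mathcal A}\sum_{t=1}^T\ell_t^\top a^*.$$

Let $\mathcal B=\mathrm{conv}(\mathcal A)$. By passing to its affine hull, we assume in the upper bounds that $\mathcal B$ has nonempty interior. Each loss is then an affine function $\mathcal B\to[-1,1]$, and $\ell_t$ denotes its linear part. This also lets us change affine coordinates freely. Define
$$\mathcal L=\{\ell:|\ell^\top(x-y)|\le2\text{ for all }x,y\in\mathcal B\},\qquad \|x\|_{\mathcal L}=\max_{\ell\in\mathcal L}\ell^\top x.$$
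Every $\ell_t$ lies in $\mathcal L$.

### 3.2 Cooperation on a graph

Here the agents are the vertices of a known undirected graph. Each observes its own loss immediately and sends messages to its neighbors at the end of the round. Unlike in [15], our messages include instructions about what to play next, so the actions of different agents may be correlated.

## 4 Algorithms and Regret Upper Bounds

### 4.1 Preliminary

The letters $c,C$ in bounds denote positive global constants, and $X\lesssim Y$ means $X\le C\log^C(em)\,Y$. We write $|x|$ for the Euclidean norm, $\|x\|_\Sigma=\sqrt{x^\top\Sigma x}$, and $\mathrm I(\cdot\,;\cdot)$ for mutual information. The vectors $g,g_0,g_1,\dots$ are standard Gaussian in $\mathbb R^m$, and each is independent of everything introduced before it. A vector $Y$ is *$s$-subgaussian* if $\mathbf Ee^{u^\top Y}\le e^{s^2|u|^2/2}$ for all $u$. This implies $\mathbf EY=0$ and $\mathrm{Cov}(Y)\preceq s^2I$. If $Y$ is 1-subgaussian, the Donsker–Varadhan inequality gives, for every $\sigma$-field $\mathcal G$,
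$$\mathbf E\big|\mathbf E[Y\mid\mathcal G]\big|^2\le2\,\mathrm I(Y;\mathcal G).\tag{1}$$

An *MWU distribution* has density proportional to $e^{-\theta^\top x}$ on $\mathcal B$. It is *isotropic* if it has mean $0$ and covariance $I$. Proofs omitted from this section are in Appendix A.

**Lemma 1.** *Suppose that some MWU distribution on $\mathcal B$ is isotropic. Then:*

*(i) There is a random pair $(a,\gamma)$ such that $a\in\mathcal A$, $\mathbf Ea=0$, $\gamma$ is 1-subgaussian, $|\gamma|\lesssim\sqrt m$, and $\Gamma=\mathbf E[\gamma a^\top]$ satisfies $\|\Gamma^{-1}\|_{\rm op}\lesssim1$.*

*(ii) $\mathbf E\|g\|_{\mathcal L}\lesssim1$.*

*(iii) Every random $a\in\mathcal B$ with mean $0$ satisfies $\mathrm I(a;a+sg)\lesssim1+m/s$ for all $s>0$.*

**Learning from subgaussian measurements.** Part (ii) alone suggests a squared error of $s^2/n$ from $n$ measurements that are $s$-subgaussian. We need $s/n$. The improvement uses boundedness of the measurements, through the following inequality.

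**Lemma 2.** *Let $Y_1,\dots,Y_D\in\mathbb R^m$ be i.i.d. and 1-subgaussian, with $\mathrm{Cov}(Y_1)\preceq I/D$. For every seminorm,*
$$\mathbf E\|Y_1+\dots+Y_D\|\le C\log^7(emD)\,\mathbf E\|g\|.$$

In the next two lemmas, assume $\mathbf E\|g\|_{\mathcal L}\lesssim1$, let $1\le s\le m$, and let $w$ be a random vector of known law such that
$$\|w\|_{\mathcal L}\le2,\qquad \mathbf Ee^{u^\top w}\le m\,e^{2s^2|u|^2}\quad\text{for all }u.\tag{2}$$

**Lemma 3.** *Let $q=\lceil3\log(em)\rceil$. For each integer power of two $h\in[1/m,4]$, the set $\mathcal L$ has an $h$-net $\mathcal N_h\subseteq\mathcal L$ in the seminorm $\|\ell\|_q=(\mathbf E|\ell^\top w|^q)^{1/q}$, with $\log|\mathcal N_h|\lesssim s/h^2$.*

**Lemma 4.** *Let $n\le m$, and let $w_1,\dots,w_n$ be independent copies of $w$. There is a rule that computes $\tilde\ell\in\mathcal L$ from $(w_i,\ell^\top w_i)_{i\le n}$ such that, for every $\ell\in\mathcal L$,*
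$$\mathbf E\big[((\ell-\tilde\ell)^\top w)^2\big]\lesssim s/n.$$

### 4.2 Algorithm for a team with delayed feedback

We describe one round for a given MWU distribution $p$, in coordinates where $p$ is isotropic. Take $(a,\gamma)$ and $\Gamma$ from Lemma 1(i). If $N\le3$, all agents play $a$, and $\hat\ell$ is $\Gamma^{-1}\gamma$ times the observed loss.

For $N\ge4$, put $n=\min\{\lfloor N/4\rfloor,m\}$ and $J=\lceil\log_2n\rceil$. Define
$$z_j=a+2^jg_j\quad(0\le j<J),\qquad \mathcal F_j=\sigma(z_j,\dots,z_{J-1})\quad(0\le j\le J).$$
Thus $\mathcal F_J$ is trivial. Let $\mathcal F_{-1}$ be generated by $a$, $\gamma$ and all the $z_j$. For $0\le j\le J$, let $a'_j$ be a fresh draw from the conditional law of $a$ given $\mathcal F_j$, and let $\gamma_j=\mathbf E[\gamma\mid\mathcal F_{j-1}]$. Partition the probability space into the events
$$E_{j0}=\{|\gamma_j|^2\le1\},\qquad E_{jk}=\{2^{k-1}<|\gamma_j|^2\le2^k\}\quad(k\ge1),$$
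and write $\pi_{jk}$ for their probabilities. For each $j$, only $O(\log(em))$ of them are nonzero. The team proceeds as follows.

1. Draw $j$ uniformly from $\{0,\dots,J\}$, and then $k$ with probability $\pi_{jk}$.
2. Draw $2n$ independent triples $(x_i,x_i',\zeta_i)$ from the law of $(a,a_j',\gamma_j)$ given $E_{jk}$. The $i$-th pair of agents plays $x_i$ and $x_i'$, which reveals $\ell^\top w_i$ for $w_i=x_i-x_i'$. Any remaining agents play $x_1$.
3. If $j<J$ and $\pi_{jk}\ge1/m$, compute $\tilde\ell$ from the first $n$ pairs by Lemma 4 with $s=2^j$. Otherwise set $\tilde\ell=0$.
4. With the known matrix $B_{jk}=\mathbf E[\gamma_j(a-a_j')^\top\mid E_{jk}]$, output
$$\hat\ell=(J+1)\,\Gamma^{-1}\Big(B_{jk}\tilde\ell+\frac1n\sum_{i=n+1}^{2n}\zeta_i\,w_i^\top(\ell-\tilde\ell)\Big).\tag{3}$$

**Lemma 5.** *Let $p$ have mean $\mu$ and covariance $\Sigma$. Each agent's action has mean $\mu$. Moreover, for every $\ell\in\mathcal L$,*
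$$\mathbf E\hat\ell=\ell,\qquad\|\hat\ell\|_\Sigma\le H,\qquad\mathbf E\|\hat\ell\|_\Sigma^2\le W,$$
*where $H\lesssim\sqrt m$ and $1\le W\lesssim1+m/N^2$ depend only on $m$ and $N$.*

*Proof.* We work in isotropic coordinates, where $\|\cdot\|_\Sigma$ is the Euclidean norm. For $N\le3$ the claims follow from Lemma 1(i) and $\mathbf E\gamma=0$, so let $N\ge4$. After averaging over $k$, every action has the law of $a$. The bound on $H$ follows from (3) and $|\gamma_j|\lesssim\sqrt m$.

Given $j$, $k$ and the first $n$ pairs, the bracket in (3) has mean $B_{jk}\ell$. Also,
$$\sum_k\pi_{jk}B_{jk}=\mathbf E\big[\gamma\,(\mathbf E[a\mid\mathcal F_{j-1}]-\mathbf E[a\mid\mathcal F_j])^\top\big].$$
The sum over $j$ telescopes to $\Gamma$, so $\mathbf E\hat\ell=\ell$.

Next we check that Lemma 4 applies in Step 3. For $j<J$, the pairs $(a,z_j)$ and $(a_j',z_j)$ have the same law. Hence $a-a_j'=(z_j-a_j')-(z_j-a)$ is a difference of two $\mathcal N(0,4^jI)$ vectors, and it is $2^{j+1}$-subgaussian by Cauchy–Schwarz. Conditioning on an event of probability at least $1/m$ gives (2).

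Let $\varepsilon_{jk}$ be the mean of $((\ell-\tilde\ell)^\top w_{2n})^2$ given $j,k$. It is always at most $16$. If $\pi_{jk}\ge1/m$, then $\varepsilon_{jk}\lesssim2^j/n$. This follows from Lemma 4 when $j<J$, and from $2^J\ge n$ when $j=J$. Since $\mathbf E[\gamma_j\gamma_j^\top]\preceq I$, we also have $|B_{jk}\ell|^2\le4/\pi_{jk}$. Therefore
$$\mathbf E|\hat\ell|^2\lesssim\sum_{j,k}\pi_{jk}\Big(|B_{jk}\ell|^2+\frac{2^k\varepsilon_{jk}}n\Big)\lesssim1+\sum_j\frac{2^j}{n^2}\big(1+\mathbf E|\gamma_j|^2\big).\tag{4}$$
Here the terms with $\pi_{jk}<1/m$ are $\lesssim1$, because $2^k\lesssim m$.

Finally, for $j\ge1$, inequality (1), data processing and Lemma 1(iii) give
$$\mathbf E|\gamma_j|^2\le2\,\mathrm I(a;\mathcal F_{j-1})\le2\sum_{i=j-1}^{J-1}\mathrm I(a;z_i)\lesssim m/2^j.$$
The same bound is trivial for $j=0$. Substituting into (4) yields $\mathbf E|\hat\ell|^2\lesssim1+m/n^2\lesssim 1+m/N^2$. □

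> **Algorithm 1: MWU with within-round learning**
>
> Set $\eta=\min\big\{\sqrt{m/((W+d)T)},\ 1/(6(d+1)H)\big\}$.
>
> For $t=1,\dots,T$:
> - Let $\theta_t=\eta\sum_{i=1}^{t-d-1}\hat\ell_i$, and let $p_t(x)\propto e^{-\theta_t^\top x}$ on $\mathcal B$.
> - Choose the actions for $p_t$ as above, using fresh randomness.
> - When their losses arrive, compute $\hat\ell_t$ as above.

Let $\mu_t$ be the mean of $p_t$, with $\mu_t=\mu_1$ for $t\le0$. The next lemma also covers an agent who follows the team with a lag.

**Lemma 6.** *If $\eta\le\min\{1/W,\,1/(6(d+1)H)\}$, then for every integer $k\ge0$ and every $a^*\in\mathcal A$,*
$$\mathbf E\sum_{t=1}^T\ell_t^\top(\mu_{t-k}-a^*)\le\frac{m\log T}\eta+2+\eta\big(2W+5(d+k)\big)T.$$

**Proof of Theorem 1.** If $T\le mW$, the regret is at most $2T\le2\sqrt{mWT}$. Otherwise $\eta\le1/W$. Each action in round $t$ has conditional mean $\mu_t$, so Lemma 6 with $k=0$ gives
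$$\mathbf E[R_T(v)]\le C\log(eT)\big(\sqrt{m(W+d)T}+(d+1)mH\big).$$
Now insert the bounds of Lemma 5. □

### 4.3 Algorithm for cooperation on a graph

We use the partition of Bar-On and Mansour [3], as stated in [15, Theorem 5]. For a parameter $K\ge2$, the vertices can be split into connected parts $V_c$, each containing a center $c$ and all its neighbors, such that
$$\frac{\min\{|N(v)|,K\}}{\min\{|N(c)|,K\}}\le e^{1-d_c(v)/6}\qquad(v\in V_c),$$
where $d_c(v)$ is the distance from $c$ within $V_c$. With $K=m+1$, this gives $d_c(v)\le6(1+\log K)$ and $|N(c)|\ge\min\{|N(v)|,K\}/e$.

**Proof of Theorem 3.** The first round is played arbitrarily, at a cost of at most $2$. Afterwards each center $c$ runs Algorithm 1 for the team $N(c)$. At the end of round $t-1$ it knows the team's losses up to round $t-2$, and it sends out the actions for round $t$. This is the setting of Section 3.1 with $d=1$.

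The center also broadcasts $\mu_t$ through $V_c$. Each agent $v\in V_c\setminus N(c)$ plays a random action with mean $\mu_{t-d_c(v)}$. The proof of Theorem 1 now applies to every agent of $V_c$, with a lag $k\le d_c(v)\lesssim1$ and with $W\lesssim1+m/|N(v)|^2$. □

## 5 Lower Bounds

The term $\sqrt{m(d+1)T}$ in Theorem 2 is the usual delayed full-information bound [15; 23]. For the remaining term, the adversary would like to hide a small drift behind standard Gaussian noise. On the hypercube, such noise makes some losses as large as $m$, and the resulting normalization weakens the bound too much.

The team sees only an $N$-dimensional projection in each round. We therefore draw the noise from a fixed list of $\exp(\tilde O(N))$ vectors, chosen so that every such projection looks Gaussian after slight smoothing. After we delete one percent of the hypercube, every listed vector has inner product $\tilde O(\sqrt{mN})$ with every remaining action. One factor $1/\sqrt N$ in the bound comes from this normalization, and the other from the information in $N$ observations. Appendix B gives the proof.

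## 6 Conclusion

With common losses and $T\ge(d+1)m^2$, the minimax regret of $N$ cooperating linear bandit agents with delay $d$ is $\tilde\Theta(\sqrt{m(1+d+m/N^2)T})$. The $m/N$ term in the earlier lower bound is thus due to the noise that differs between agents.

We have not optimized logarithmic factors, and we do not claim a polynomial running time, since the estimator uses conditional laws and large nets. Finding an efficient version is a natural next step. Also, Theorem 2 shows that Theorem 3 is tight for agents adjacent to a constant fraction of the network or to at least $\sqrt m$ agents. We make no such claim for other agents.

## A Proofs of Lemmas

### A.1 Two tools

**Gaussian observations.** Let $x$ be bounded, and let $x+\tau g$ be $\mathcal G$-measurable. The error $x-\mathbf E[x\mid\mathcal G]$ is uncorrelated with $x+\tau g$, so
$$\mathbf E\,\mathrm{Cov}(x\mid\mathcal G)=\tau\,\mathbf E\big[\mathbf E[x\mid\mathcal G]\,g^\top\big].\tag{5}$$
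The I-MMSE formula [14] states that
$$\mathrm I(x;x+sg)=\int_s^\infty\frac{\operatorname{tr}\mathbf E\,\mathrm{Cov}(x\mid x+\tau g)}{\tau^3}\,d\tau\le\frac{\operatorname{tr}\mathrm{Cov}(x)}{2s^2}.\tag{6}$$

**Degree-one projections.** We use two noise operators $T_\delta$, for $0\le\delta\le1$. On functions of $g$, let $T_\delta\phi(g)=\mathbf E[\phi(\delta g+\sqrt{1-\delta^2}g_0)\mid g]$. On functions of independent $Y_1,\dots,Y_D$, let $T_\delta$ be the average obtained by resampling each variable with probability $1-\delta$. In both cases $T_\delta=\sum_k\delta^kP_k$ for mutually orthogonal projections $P_k$, and $P_1$ is given respectively by
$$P_1\phi=\mathbf E[\phi\,g^\top]\,g,\qquad P_1\phi=\sum_i\big(\mathbf E[\phi\mid Y_i]-\mathbf E\phi\big).$$

**Lemma 7.** *For each $D\ge1$, there are $\kappa\le C\log^2(emD)$ and a finitely supported signed measure $\nu$ on $[0,1/2]$, of total variation $\|\nu\|\le\kappa-1$, such that*
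$$\int d\nu=0,\qquad\int\delta\,d\nu=1,\qquad\Big|\int\delta^k\,d\nu\Big|\le(mD)^{-1/2}\quad(k\ge2).$$
*For every norm on $\mathbb R^m$, both projections satisfy $\mathbf E\|P_1\phi\|^2\le\kappa^2\,\mathbf E\|\phi\|^2$.*

*Proof.* Markov's polynomial inequality gives $|f'(0)|\le4r^2\max_{[0,1/2]}|f|$ for polynomials of degree at most $r$. By duality and Carathéodory's theorem, a finitely supported $\nu$ with $\|\nu\|\le4r^2$ represents $f\mapsto f'(0)$ on these polynomials. Its moments of order above $r$ are at most $4r^22^{-r}$ in absolute value. Take $r=\lceil C\log(emD)\rceil$.

Now $\int T_\delta\,d\nu=P_1+R$, where $R$ has norm at most $(mD)^{-1/2}$ on Euclidean-valued $L_2$. By John's theorem, $R$ has norm at most $1$ on $L_2$ with values in any $m$-dimensional normed space. Each $T_\delta$ is a contraction on that space, which proves the claim. □

### A.2 Proof of Lemma 1

Let $b$ have the isotropic MWU density $p\propto e^{-\theta^\top x}$. We use three known facts about isotropic log-concave vectors.

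- The Poincaré constant of $b$ is at most $\sigma^2:=C\log(em)$ [16, Theorem 1.2 and (1.4)].
- For $k\ge m$, we have $\|u^\top b\|_{L_k}\le C\frac km\|u^\top b\|_{L_m}$ [18, (1.1)].
- The convex body $Z_m$ with support function $u\mapsto\|u^\top b\|_{L_m}$ satisfies $\mathbf E\max_{x\in Z_m}g^\top x\le Cm\log^2(1+m)$ [18, (1.3)].

(i) Let $z=b+\sigma g$, $\bar b=\mathbf E[b\mid z]$, $A_z=\mathrm{Cov}(b\mid z)$ and $S=\mathbf EA_z$. We bound $S$ as in [16, Lemma 3.1]. The vector $z$ has Poincaré constant at most $2\sigma^2$, the Jacobian of $\bar b$ is $A_z/\sigma^2$, and $A_z\preceq\sigma^2I$ by the Brascamp–Lieb inequality. Hence $\mathrm{Cov}(\bar b)\preceq2\sigma^{-2}\mathbf EA_z^2\preceq2S$. Since $S+\mathrm{Cov}(\bar b)=I$, we get $S\succeq I/3$.

As $\bar b\in\mathcal B$, we can draw $a\in\mathcal A$ with $\mathbf E[a\mid b,g]=\bar b$. Let $\gamma=g\mathbf 1\{|g|\le\rho\}$, where $\rho=6\sigma\sqrt{m+2}$. By symmetry, $\gamma$ is 1-subgaussian. Identity (5) gives $\mathbf E[g\bar b^\top]=S/\sigma$. Using $\mathrm{Cov}(\bar b)\preceq I$ and rotational invariance,
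$$\|\Gamma-S/\sigma\|_{\rm op}^2\le\frac{\mathbf E[|g|^2\mathbf 1\{|g|>\rho\}]}m\le\frac{\mathbf E|g|^4}{m\rho^2}=\frac1{36\sigma^2}.$$
Thus $\|\Gamma^{-1}\|_{\rm op}\le6\sigma$.

(ii) The function $\phi(g)=\mathbf E[\bar b\mid g]$ takes values in $\mathcal B$, and $0\in\mathcal B$, so $\|\phi\|_{\mathcal L}\le2$. Its degree-one projection is $Sg/\sigma$. Lemma 7 with $D=1$ and the bound $S\succeq I/3$ give $\mathbf E\|g\|_{\mathcal L}\le3\,\mathbf E\|Sg\|_{\mathcal L}\le6\sigma\kappa$.

(iii) For $x\in\mathcal B$, the law of $(x+b)/2$ has relative entropy exactly $m\log2+\theta^\top x/2$ with respect to $p$. In particular $\theta^\top x\ge-2m$. So $t(x)=\lceil3+\theta^\top x/m\rceil$ is a positive integer, and this relative entropy is at most $m\,t(x)$.

If $\|u^\top b\|_{L_m}\le1$, the moment comparison above gives $\mathbf Ee^{cm\,u^\top b}\le e^{2m}$ for a small constant $c$. The Donsker–Varadhan inequality then yields $cm\,u^\top x/2\le m\,t(x)+2m$. Hence $x\in Ct(x)Z_m$.

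Condition on $t(a)=t$. All posterior means of $a$ then lie in $CtZ_m$, so (5) bounds the trace in (6) by $C\tau tm\log^2(1+m)$. The conditional information is therefore $\lesssim tm/s$. Since $\mathbf Ea=0$, we have $\mathbf Et(a)\le4$, and so $t(a)$ has entropy at most $3$. The chain rule completes the proof. □

### A.3 Proof of Lemma 2

By approximation and scaling, assume that $\|\cdot\|$ is a norm with $\mathbf E\|g\|=1$. Vectors in the unit ball of the dual norm $\|\cdot\|_*$ then have Euclidean length at most $\sqrt{\pi/2}$. The Gaussian Poincaré inequality gives $\mathbf E\|g\|^2\le4$. Take $\kappa$ and $\nu$ from Lemma 7.

Let $u$ be a norming functional of $\sum_iY_i$, chosen as a function of this sum, and let $y_i=\mathbf E[u\mid Y_i]-\mathbf Eu$. The pairs $(Y_i,y_i)$ are i.i.d. copies of a pair $(Y,y)$ satisfying
$$\mathbf Ey=0,\qquad|y|\le3,\qquad\mathbf E\Big\|\sum_iy_i\Big\|_*^2\le\kappa^2,\qquad\mathbf E\Big\|\sum_iY_i\Big\|=D\,\mathbf E[y^\top Y].\tag{7}$$
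Put $\beta=6\kappa^3/D$.

**Step 1.** *Let $Q$ be an orthogonal projection, $x=Qy$, and $\xi$ any side information. If $S=\mathbf E\,\mathrm{Cov}(x\mid\xi,x+\tau g_0)\preceq\frac{\tau^2}DI$, then $\operatorname{tr}S\le\beta\tau$.*

Take i.i.d. copies $(y_i,\xi_i)_{i\le D}$, and let $x_i=Qy_i$. Independently draw $\delta_i$ from $|\nu|/\|\nu\|$, and let $c_i=\|\nu\|\operatorname{sign}\nu(\{\delta_i\})$. Define
$$X=\sum_i\delta_ix_i,\qquad\mathcal G=\sigma\Big(X+\tau g,\ \big(\delta_i,\ \xi_i,\ \sqrt{1-\delta_i^2}\,x_i+\tau g_i\big)_{i\le D}\Big),\qquad\bar X=\mathbf E[X\mid\mathcal G].$$
The function $\mathbf E\|\sum_i\delta_iy_i\|_*^2$ of fixed $\delta\in[0,1]^D$ is convex. At each vertex it is at most $\kappa^2$, by (7) and Jensen's inequality. Thus (5) gives
$$\mathbf E|X-\bar X|^2=\tau\,\mathbf E[\bar X^\top g]\le\tau\kappa\,(\mathbf E\|Qg\|^2)^{1/2}\le2\kappa\tau.\tag{8}$$

For a lower bound, let $\mathcal G_i$ be generated by $\mathcal G$ and $(x_{i'})_{i'\ne i}$, and let $e_i=x_i-\mathbf E[x_i\mid\mathcal G_i]$. Besides $\xi_i$, this $\sigma$-field contains two observations of $x_i$, namely $\delta_ix_i+\tau g$ and $\sqrt{1-\delta_i^2}x_i+\tau g_i$. A rotation turns them into independent noise and
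$$x_i+\tau g_i^*,\qquad\text{where }g_i^*=\delta_ig+\sqrt{1-\delta_i^2}\,g_i.$$
Hence $e_i=e(x_i,\xi_i,g_i^*)$, where $e(x,\xi,g_0)=x-\mathbf E[x\mid\xi,x+\tau g_0]$. The triple $(x_i,\xi_i,g_i^*)$ is independent of $\delta_i$. Both $c_i$ and $X-\bar X-\delta_ix_i$ are $\mathcal G_i$-measurable, so
$$\mathbf E\Big[(X-\bar X)^\top\sum_ic_ie_i\Big]=\sum_i\mathbf E[c_i\delta_i]\operatorname{tr}S=D\operatorname{tr}S.\tag{9}$$

Let $\phi(g_0)=\mathbf E[e(x,\xi,g_0)\mid g_0]$. Then $\mathbf E|\phi|^2\le\operatorname{tr}S$, and $P_1\phi(g)=-Sg/\tau$ by (5). Given $g$, the vectors $c_ie_i$ are i.i.d. with mean $\int T_\delta\phi(g)\,d\nu$. By Lemma 7, this mean has second moment at most
$$\frac{\operatorname{tr}S^2}{\tau^2}+\frac{\operatorname{tr}S}{mD}\le\frac{2\operatorname{tr}S}D.$$
It follows that $\mathbf E|\sum_ic_ie_i|^2\le D(\kappa^2+2)\operatorname{tr}S$. Applying Cauchy–Schwarz to (9) and using (8), we obtain $D\operatorname{tr}S\le2\kappa(\kappa^2+2)\tau$. This proves Step 1.

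**Step 2.** We reveal $y$ through observations of decreasing noise. At each stage we discard the directions that would violate the hypothesis of Step 1.

Let $\tau_j=3D\,2^{-j}$ and $Q_0=I$. Recursively define
$$\mathcal H_j=\sigma(Q_iy+\tau_ig_i:i\le j),\quad\bar y_j=\mathbf E[y\mid\mathcal H_j],\quad r_j=Q_j(y-\bar y_j),\quad S_j=\mathbf E[r_jr_j^\top].$$
Let $Q_{j+1}$ project onto the span of those eigenvectors of $S_j$, within the range of $Q_j$, whose eigenvalues are at most $\tau_{j+1}^2/D$. Then $S_0\preceq9I$ and $S_{j+1}\preceq Q_{j+1}S_jQ_{j+1}$. So $S_j\preceq\tau_j^2I/D$ for all $j$, and Step 1 gives $\operatorname{tr}S_j\le\beta\tau_j$. By (6) and the chain rule,
$$\mathrm I(Y;\mathcal H_0)\le\frac1{2D^2},\qquad\mathrm I(Y;\mathcal H_{j+1})\le\frac1{2D^2}+\sum_{i\le j}\frac{\operatorname{tr}S_i}{2\tau_{i+1}^2}\le\frac{5\beta}{\tau_j}.\tag{10}$$

Choose $k=O(\log(emD))$ with $\tau_k\le1/m$, and write
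$$y=\bar y_0+\sum_{j<k}(Q_j-Q_{j+1})r_j+\sum_{j<k}Q_{j+1}(\bar y_{j+1}-\bar y_j)+r_k.$$
We bound the expected inner product of each term with $Y$.

- The term $\bar y_0$ contributes at most $3/D$, by (1) and (10).
- The term $(Q_j-Q_{j+1})r_j$ involves only eigenvalues $\lambda>\tau_{j+1}^2/D$ of $S_j$. Since $\mathrm{Cov}(Y)\preceq I/D$, it contributes at most $\sum\sqrt{\lambda/D}\le\sum\lambda/\tau_{j+1}\le2\beta$.
- The term $Q_{j+1}(\bar y_{j+1}-\bar y_j)$ is $\mathcal H_{j+1}$-measurable and has second moment at most $\beta\tau_j$. By (1) and (10), it contributes at most $\sqrt{10}\,\beta$.
- The term $r_k$ contributes at most $m\tau_k/D\le1/D$.

Hence $D\,\mathbf E[y^\top Y]\le4+36k\kappa^3$, and (7) completes the proof. □

### A.4 Proof of Lemma 3

Write $\|\cdot\|=\|\cdot\|_{\mathcal L}$. Multiplying $w$ by an independent sign preserves both (2) and $\|\cdot\|_q$, so assume that $w$ is symmetric.

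**Step 1.** *If $Y$ is $s'$-subgaussian, $\|Y\|\le4$, and $\log D\lesssim1$, then independent copies of $Y$ satisfy*
$$\mathbf E\|Y_1+\dots+Y_D\|\lesssim s'+\sqrt{Ds'}.\tag{11}$$

Let $S=\mathrm{Cov}(Y)$, let $u(g)$ be a norming functional of $Sg$, and let $\Lambda=\mathbf E[u(g)g^\top]$. Lemma 7 gives $\mathbf E\|\Lambda g\|_*\lesssim1$. By Lemma 2 with one summand,
$$\mathbf E\|Sg\|=\operatorname{tr}(\Lambda S)=\mathbf E[Y^\top\Lambda Y]\le4\,\mathbf E\|\Lambda Y\|_*\lesssim s'.$$
Put $K=s'^2I+DS$. The vectors $K^{-1/2}Y_i$ satisfy the hypotheses of Lemma 2, so $\mathbf E\|\sum_iY_i\|\lesssim\mathbf E\|K^{1/2}g\|$. Since $K\preceq(s'^2+Ds')I+(D/s')S^2$, we have
$$\mathbf E\|K^{1/2}g\|\le\sqrt{s'^2+Ds'}\;\mathbf E\|g\|+\sqrt{D/s'}\;\mathbf E\|Sg\|,$$
which proves (11).

**Step 2.** *Let $M=(32m)^q$ and $Z=\{\mathbf E[\omega(w)w]:\mathbf E|\omega|\le1,\ |\omega|\le M\}$. Any subset of $Z$ with pairwise $\|\cdot\|$-distances above $h/16$ has at most $P$ points, where $\log P\lesssim s/h^2$.*

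By symmetry, each $x=\mathbf E[\omega w]\in Z$ is the mean of a law $\rho_x$ whose density with respect to the law of $w$ is
$$\omega_+(w)+\omega_-(-w)+1-\mathbf E|\omega|\le3M.$$
By (2), under $\rho_x$ every unit vector $u$ satisfies $\Pr[|u^\top w|>t]\le6Mm\,e^{-t^2/(8s^2)}$. So $w-x$ is $s'$-subgaussian under $\rho_x$, with $s'=Cs\sqrt{\log(6Mm)}\lesssim s$.

By (11), there is an integer $D\lesssim s/h^2$, the same for all $x$, such that the average of $D$ samples from $\rho_x$ is within $h/32$ of $x$ with probability at least $1/2$. Under the original law of $w$, this event has probability at least $\frac12(3M)^{-D}$. For separated points these events are disjoint, so we may take $P=2(3M)^D$.

**Step 3.** *A set $F\subseteq\mathcal L$ of $\|\cdot\|_q$-diameter at most $2h$ splits into $P'$ sets of diameter at most $h$, where $\log P'\lesssim s/h^2$.*

Greedily choose $f_1,f_2,\dots\in F$, each at distance more than $h/4$ from the convex hull of its predecessors. For $j\ge2$, the Hahn–Banach theorem gives $\omega_j$ of norm at most $1$ in $L_{q/(q-1)}$ with
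$$\mathbf E[\omega_j\,(f_j-f_i)^\top w]>h/4\qquad\text{for all }i<j.$$
Setting $\omega_j$ to zero where $|\omega_j|>M$ changes this expectation by at most $4M^{-1/(q-1)}\le h/8$. We obtain $x_j\in Z$ with $(f_j-f_i)^\top x_j>h/8$ for all $i<j$.

Group the numbers $f_j^\top x_j\in[-2,2]$ into intervals of length $h/16$. If $2\le i<j$ fall in the same group, then
$$\|x_i-x_j\|\ge f_i^\top(x_i-x_j)\ge(f_j-f_i)^\top x_j-h/16>h/16.$$
By Step 2, the greedy sequence stops after at most $CP/h$ terms.

Every point of $F$ is now within $h/4$ of a convex combination of the $f_j$. Sample $r=\lceil Cq\rceil$ of the $f_j$ according to the weights of this combination. Since $L_q$ has type 2 with constant $O(\sqrt q)$, their average is within $h/4$ of the combination in expectation. So $(CP/h)^r$ balls of radius $h/2$ cover $F$, which proves Step 3.

The set $\mathcal L$ has diameter at most $4$. Apply Step 3 successively at the scales $2,1,\dots,h$, and choose one point from each final piece. □

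### A.5 Proof of Lemma 4

There are at most $3m$ scales $h$ in Lemma 3. For $f\in\mathcal L$, let $f^{(h)}$ be a nearest point of $\mathcal N_h$. Markov's inequality gives
$$\Pr\big[|(f^{(h)}-f)^\top w|>eh\big]\le e^{-q}\le1/(20m^3).\tag{12}$$
Choose any $\tilde\ell\in\mathcal L$ satisfying $|(\tilde\ell^{(h)})^\top w_i-\ell^\top w_i|\le eh$ for all $i$ and $h$. If there is none, set $\tilde\ell=0$. By (12), $\ell$ itself qualifies with probability at least $1-1/n$.

By a union bound, with probability at least $1-1/n$ the following holds for all $h$. Every $f\in\mathcal N_h$ that fits all $n$ observations within $eh$ satisfies
$$\Pr_w\big[|(f-\ell)^\top w|>eh\big]\le\frac{\log(3mn|\mathcal N_h|)}n\lesssim\frac s{nh^2}.$$
On these two events, (12) applied to $\tilde\ell$ gives $\Pr_w[|(\tilde\ell-\ell)^\top w|>2eh]\lesssim s/(nh^2)$ for every $h$. The smallest scale is at most $2/m$, so
$$\mathbf E_w\big[((\tilde\ell-\ell)^\top w)^2\big]\lesssim\frac1{m^2}+\sum_hh^2\cdot\frac s{nh^2}\lesssim\frac sn.$$
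The failure events add at most $32/n$ to the expectation. □

### A.6 Proof of Lemma 6

Let $F(\theta)=\log\int_{\mathcal B}e^{-\theta^\top x}dx$. Its gradient is minus the mean of the MWU distribution, and its Hessian $\Sigma(\theta)$ is the covariance. The function $F$ is self-concordant [6, Section 4]. Consequently, if $r=\|h\|_{\Sigma(\theta)}<1$, then
$$(1-r)^2\Sigma(\theta)\preceq\Sigma(\theta+h)\preceq(1-r)^{-2}\Sigma(\theta).\tag{13}$$

Extend the definition of $\theta_t$ and $\mu_t$ to all $t\le T+d+1$. Put $\Sigma_t=\Sigma(\theta_t)$ and $r_t=\|\theta_{t+1}-\theta_t\|_{\Sigma_t}$. We claim that $r_t\le1/(4(d+1))$. If this holds before time $t$, then (13) gives $\Sigma_t\preceq2\Sigma_{t-d}$, and so $r_t\le\sqrt2\,\eta H\le1/(4(d+1))$. The claim follows by induction. The same comparison gives $\mathbf Er_t^2\le2\eta^2W$.

By Taylor's theorem and (13),
$$F(\theta_{t+d+1})\le F(\theta_{t+d})-\eta\,\hat\ell_t^\top\mu_{t+d}+r_{t+d}^2.$$
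The rounds before $t$ determine $\mu_{t+d}$, and $\hat\ell_t$ is unbiased given those rounds. Jensen's inequality, followed by restricting the integral to $(1-1/T)a^*+\mathcal B/T$, gives
$$\mathbf EF(\theta_{T+d+1})\ge F\Big(\eta\sum_t\ell_t\Big)\ge F(0)-m\log T-\eta\sum_t\ell_t^\top a^*-2\eta.$$
Combining the last two displays,
$$\mathbf E\sum_t\ell_t^\top(\mu_{t+d}-a^*)\le\frac{m\log T}\eta+2+2\eta WT.\tag{14}$$

Every $\ell\in\mathcal L$ has $\|\ell\|_{\Sigma_t}\le1$. For $t>d$, integrating (13) from $\theta_t$ to $\theta_{t+1}$ gives
$$\ell^\top(\mu_t-\mu_{t+1})\le\eta\,\ell^\top\Sigma_t\hat\ell_{t-d}+2r_t^2.$$
The rounds before $t-d$ determine $\Sigma_t$. So for fixed $\ell$, the expectation is at most $\eta+4\eta^2W\le5\eta$. For $t\le d$ the left side is zero. Hence $\mathbf E\,\ell_t^\top(\mu_{t-k}-\mu_{t+d})\le5\eta(d+k)$. Summing over $t$ and adding (14) proves the lemma. □

## B Proof of Theorem 2

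We construct one instance with regret $\Omega(\sqrt{m(d+1)T})$ and another with regret $\Omega(m\sqrt T/(N\sqrt{\log(emT)}))$. The harder of the two proves the theorem.

**The first instance.** Let $\mathcal A=\{-1,1\}^m$. Assign to each coordinate $\lfloor T/(m(d+1))\rfloor$ blocks of $d+1$ consecutive rounds. Throughout a block, the loss is that coordinate vector times one uniform random sign. Leftover rounds have zero loss. No feedback from a block arrives before its end, so each agent has expected loss zero. By Khintchine's inequality, the best action has expected loss $-\Omega(\sqrt{m(d+1)T})$.

**The noise for the second instance.** We may assume $N\le\sqrt m$, since otherwise the first instance suffices. Let $\delta=1/(100T)$. Draw independent standard Gaussian vectors $u_1,\dots,u_M\in\mathbb R^m$, where $M=\lceil(CmT)^{CN}\rceil$. Put
$$\beta=\sqrt{2m\log(2000M)},\qquad\mathcal A=\{a\in\{-1,1\}^m:\max_i|u_i^\top a|\le\beta\}.$$
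Each vertex is excluded with probability at most $1/1000$. So with probability at least $0.9$, the set $\mathcal A$ contains at least 99% of the hypercube.

For an $N\times m$ matrix $U$ with orthonormal rows, let $\Delta(U)$ be the total variation distance between
$$\frac1M\sum_i\mathcal N(Uu_i,m^{-2}I)\qquad\text{and}\qquad\mathcal N(0,(1+m^{-2})I).$$
Let $\varphi$ be the density of $\mathcal N(0,m^{-2}I)$, and let $\bar\varphi(y)=\mathbf E\varphi(y-Uu_1)$ be the density of the second law. Cauchy–Schwarz and a Gaussian integral give
$$\mathbf E\Delta(U)\le\Big(\frac1M\int\frac{\mathbf E\varphi(y-Uu_1)^2}{\bar\varphi(y)}\,dy\Big)^{1/2}=\sqrt{\frac{(1+m^2)^N}M}\le\frac\delta3.$$
Changing one $u_i$ changes $\Delta(U)$ by at most $1/M$. By McDiarmid's inequality, $\Pr[\Delta(U)>2\delta/3]\le e^{-2M\delta^2/9}$.

With probability at least $0.9$, we have $\frac1M\sum_i|u_i|\le10\sqrt m$. In that case $\Delta$ is $10m^{3/2}$-Lipschitz in the operator norm. The matrices $U$ have a $\delta/(30m^{3/2})$-net of size $(Cm^{3/2}T)^{mN}$. If the constant in $M$ is large enough, a union bound shows that $\Delta\le2\delta/3$ on this net with probability at least $0.9$. We can therefore fix $u_1,\dots,u_M$ such that $\mathcal A$ contains 99% of the hypercube and $\Delta(U)\le\delta$ for every $U$.

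**The losses.** Let $\varepsilon=\frac14\sqrt{m/(NT)}$, and draw $\vartheta$ uniformly from $\{-1,1\}^m$. In each round, independently draw a uniform index $i_t$, a uniform sign $\chi_t$, and a Gaussian vector $g_t$. Set
$$\ell_t=\frac1{3\beta}\Big(\chi_tu_{i_t}+\frac{g_t}m\mathbf 1\{\|g_t\|_\infty\le\beta\}+\varepsilon\vartheta\Big).$$
Since $T\ge m^2$, we have $\varepsilon m\le\beta$, so $|\ell_t^\top a|\le1$ on $\mathcal A$. Also $\mathbf E[\ell_t\mid\vartheta]=\varepsilon\vartheta/(3\beta)$, and the indicator vanishes with probability at most $\delta$.

**The regret.** Fix the team's random bits. Let $U_t$ have $N$ orthonormal rows whose span contains the actions of round $t$. We reveal $U_t\ell_t$ immediately, which only helps the team.

Consider the ideal model in which $3\beta\ell_t\sim\mathcal N(\varepsilon\vartheta,(1+m^{-2})I)$, and let $P_\vartheta$ be the law of its transcript. For every $\vartheta$ and every history, the real and ideal laws of the next observation are within total variation $2\delta$. So the real transcript is within $2T\delta=1/50$ of $P_\vartheta$.

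Let $\vartheta^i$ be $\vartheta$ with coordinate $i$ flipped. The squared lengths of the columns of $U_t$ sum to $N$, so the chain rule gives
$$\sum_{i=1}^m\mathrm{KL}(P_\vartheta\,\|\,P_{\vartheta^i})\le2\varepsilon^2NT=\frac m8.$$
By Pinsker's inequality and Cauchy–Schwarz, $\sum_i\mathrm{TV}(P_\vartheta,P_{\vartheta^i})\le m/4$. Pairing $\vartheta$ with $\vartheta^i$ shows that $\mathbf E[\vartheta^\top a_t(v)]\ge-m/4$ in the ideal model. In the real model, therefore,
$$\mathbf E[\vartheta^\top a_t(v)]\ge-m/4-2m/50=-0.29\,m.$$

Take $a^*=-\vartheta$ if this point is in $\mathcal A$, and any fixed action otherwise. Then $\mathbf E[\vartheta^\top a^*]\le-0.98\,m$. Given $\vartheta$, the loss $\ell_t$ is independent of $a_t(v)$. Consequently
$$\mathbf E[R_T(v)]\ge\frac{0.69\,\varepsilon mT}{3\beta}=\Omega\Big(\frac{m\sqrt T}{\sqrt{N\log M}}\Big)=\Omega\Big(\frac{m\sqrt T}{N\sqrt{\log(emT)}}\Big).\qquad\square$$
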